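# Set-Bounded Quantifiers over Linearly Ordered Elements Are Decidable Exactly When Monadic Second-Order Logic Is

Claude

*Autonomous unpublished manuscript*

**Abstract.** SMT solvers can express quantifiers over finite sets through a filter operator, but general decision procedures restrict how these quantifiers alternate. We determine when no such restriction is needed. We assume that set variables range over finite sets of elements, and that formulas use a fixed finite list of element predicates, of any arities, one of which is a linear order. If the finite structures induced by these predicates have unbounded width, a generalization of clique-width, then satisfiability is undecidable. If they have bounded width, then free set variables suffice to express all of monadic second-order logic on them. Hence the two logics have decidable satisfiability problems for exactly the same element theories. For theories given by finitely many universal axioms in these predicates, decidability is equivalent to bounded width. The undecidability theorem is a first-order form of Seese's conjecture for ordered structures. We show that it fails without the order.

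## I. Introduction

Specifications often quantify over finite sets of timestamps, keys or priorities. Mohamed et al. [1] encode such set-bounded quantifiers with the filter operator of cvc5. They give a decision procedure for filter predicates that contain no set terms, which covers universal quantification. They also show that unrestricted predicates make satisfiability undecidable over integers and integer pairs.

This leaves the role of the element theory open. Over the integers with comparisons alone, arbitrary alternation is decidable by automata on words. For which other element theories is the restriction on filters unnecessary? Could one of them be decidable for a reason unrelated to automata?

We answer these questions for sets of linearly ordered elements and finitely many element predicates. In this setting, our **contributions** are:

1. A proof that satisfiability with alternating set-bounded quantifiers is undecidable whenever the finite substructures of the element theory have unbounded width (Theorem 1).
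2. A proof that, under bounded width, every monadic second-order (MSO) sentence about those substructures can be rewritten with existential set quantifiers only (Theorem 2).
3. The resulting characterization of the decidable element theories (Corollary 3).
4. An example showing that the order cannot be dropped from Theorem 1 (Proposition 16).

Two ideas carry the proofs. First, unless the predicates can encode all graphs, their interactions are controlled by a single sparse definable graph. Second, if this graph has large tree-width, then many disjoint paths cross a long sequence of definable layers. A first-order formula cannot follow such a path, but it can check that paths are neither lost nor created. That is enough to simulate counters.

### A. Related Work

Cristiá and Rossi [2], like Mohamed et al. [1], obtain decidability by restricting the shape of formulas. Here the shape is free and the element theory varies. Undecidability for particular ordered theories goes back to Elgot and Rabin [3] and, for addition with a unary predicate, to Halpern [4].

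Seese [5] conjectured that graph classes with a decidable MSO theory have bounded clique-width; see [7] for a recent discussion. Courcelle and Oum [6] proved this for MSO with a parity predicate. Since parity is MSO-definable from an order, their result covers ordered graphs. It is, to our knowledge, the closest earlier result. Theorem 1 weakens its hypothesis from all of MSO to first-order sentences with free set variables, and allows relations of any arity.

For hereditary classes of ordered binary structures, Bonnet et al. [8] show that unbounded twin-width allows all graphs to be encoded. Braunfeld and Laskowski [9], [10] characterize this ability in any arity, and we use their results. The new range in Theorem 1 consists of the classes that have unbounded width but cannot encode all graphs. Combining well-linked sets with Ramsey arguments for such classes is also the strategy of Duron, Mählmann and Toruńczyk [11], who study well-quasi-ordering.

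Geniet, Ghasemi and Kanté [12] prove that MSO equals its existential fragment on tournaments of bounded linear clique-width. On arbitrary ordered graphs the two differ [13]. Our proof of Theorem 2 uses the guidance systems of Bojańczyk and Pilipczuk [14], and shows that an order makes the separator predicates of [15] first-order in our setting.

## II. Formal Preliminaries

### A. Set-Bounded Formulas

An *element theory* $T$ is a class of structures. We fix a relational signature $\Gamma$ whose symbols name predicates of $T$. These may be given by any formulas, such as $x+y=z$. Equality is always available. We make two assumptions.

**Condition 1.** $\Gamma$ is finite and contains a symbol $<$ interpreted as a linear order.

**Condition 2.** Set variables range over finite sets of elements. There are no relation variables.

*Set-bounded formulas* are built from $\Gamma$-atoms, equalities and memberships $x\in S$, using connectives and the quantifiers $\forall x\in S$ and $\exists x\in S$. These are the quantifiers `set.all` and `set.some` of [1], with arbitrary nesting.

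Let $\mathcal C$ be a class of finite nonempty $\Gamma$-structures. It is *ordered* if it satisfies Condition 1, and *hereditary* if it is closed under substructures. We consider two problems.

- $\mathrm{Sat}(\mathcal C)$: does a given first-order sentence with set variables hold in some member of $\mathcal C$, for some values of those variables?
- $\mathrm{MSat}(\mathcal C)$: does a given MSO sentence hold in some member of $\mathcal C$?

Let $\mathcal C(T)$ be the class of structures induced on finite subsets of models of $T$. Satisfiability of set-bounded formulas in $T$ is equivalent to $\mathrm{Sat}(\mathcal C(T))$. In one direction, restrict a model to the values of the free variables. In the other, bound all quantifiers by a fresh nonempty set. The same relativization reduces $\mathrm{Sat}$ for the hereditary closure of any class $\mathcal C$ to $\mathrm{Sat}(\mathcal C)$.

### B. Width and the Main Results

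Let $r\ge2$ bound the arities in $\Gamma$. For $X\subseteq A$, the *index* of $X$ is the number of atomic types over $A\setminus X$ realized by $r$-tuples from $X$. A *decomposition* of $A$ is a binary tree whose leaves are the elements of $A$. Its width is the largest index of the set of leaves below a node. The *width* of $A$ is the least width of a decomposition.

This is a variant of Blumensath's partition width [16]. For binary signatures, it is bounded on a class exactly when clique-width is.

**Theorem 1.** *If an ordered class $\mathcal C$ has unbounded width, then $\mathrm{Sat}(\mathcal C)$ is undecidable.*

**Theorem 2.** *If an ordered class $\mathcal C$ has bounded width, there is an algorithm translating every MSO sentence into a sentence $\exists S_1\dots\exists S_n\,\varphi$, with $\varphi$ first-order, that is equivalent to it on $\mathcal C$.*

**Corollary 3.** *For an ordered class $\mathcal C$, $\mathrm{Sat}(\mathcal C)$ is decidable iff $\mathrm{MSat}(\mathcal C)$ is. If $\mathcal C$ is the class of finite models of an MSO sentence, both are decidable iff $\mathcal C$ has bounded width.*

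For example, finitely many difference constraints $x-y\le c$ and congruence predicates on $\mathbb Z$ give bounded width: decompose along initial segments. The predicates $x<y$ and $y=2x$ do not, since they define large grids on the sets $\{2^ia : n\le a<2n,\ 0\le i<n\}$. The second part of Corollary 3 applies to every ordered relational theory with finitely many universal axioms, including every finitely based permutation class.

### C. Definable, Guessable and Sparse Relations

Until Section VI all classes are ordered. *Definable* means defined by one first-order $\Gamma$-formula throughout the class. Intervals are passed to formulas as pairs of endpoints. The lexicographically least witness of a formula is a definable function of its other variables, with a default value when there is no witness. This remains true in all models of the common theory $\mathrm{Th}(\mathcal C)$.

A family of relations on members of $\mathcal C$ is *guessable* if one first-order formula with set variables defines each of them, for suitable values of those variables. Anything first-order definable from guessable relations is guessable. So is the relation "lie in the same interval" for any family of disjoint intervals: mark their union and their least elements.

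A *grid of order $n$* in a binary relation $R$ consists of intervals $I_1<\dots<I_n$ and $J_1<\dots<J_n$ such that $R$ meets every $I_i\times J_j$. A complete bipartite subgraph gives such a grid, with singleton intervals. A family of relations is *sparse* if the orders of its grids are bounded. By the bipartite Ramsey theorem, finite unions of sparse relations are sparse.

**Lemma 4.** *If a family of graphs is guessable and sparse, then the family of all their directed subgraphs is guessable.*

*Proof.* We use the merging procedure of Guillemot and Marx [18]. Consider a partition of a graph into $m\ge2$ intervals, and call two parts adjacent if an edge joins them. By the Marcus–Tardos theorem [17], an $m\times m$ zero-one matrix without a grid of order $n$ has $O_n(m)$ ones. Hence some two consecutive parts have degree sum at most a constant $d$.

Start with singletons and keep merging such pairs. A merge never increases the degree of another part. So every part that is not a singleton has degree at most $d$.

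List the vertices by the time of their first merge, breaking ties arbitrarily. Just after the first merge of $u$, all later vertices but at most one are singletons. Thus $u$ has at most $d+1$ later neighbors.

Say that $u$ *conflicts* with a later vertex $w$ if they have a common neighbor $v$ earlier than $w$. Vertices $v$ later than $u$ account for at most $(d+1)^2$ choices of $w$. If $v$ is earlier than $u$, then just after the first merge of $u$ it lies in a non-singleton part equal or adjacent to that of $u$. This accounts for at most $d(d+1)+1$ more choices. Greedy coloring, from last to first, therefore gives conflicting vertices different colors, using boundedly many colors.

Now each later neighbor of a vertex $v$ is the only neighbor of $v$ with its color. A directed subgraph is specified by storing at $v$, for each color, whether the arcs to and from that later neighbor are present. ∎

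## III. A Sparse Skeleton

In this section $\mathcal C$ is hereditary.

### A. Tame Classes

Call $\mathcal C$ *tame* if for every definable element-valued function $g(\bar x,\bar y)$ there is an $n$ such that no member contains tuples $\bar a_1,\dots,\bar a_n,\bar b_1,\dots,\bar b_n$ with all $n^2$ values $g(\bar a_i,\bar b_j)$ distinct.

**Lemma 5.** *If $\mathcal C$ is not tame, then $\mathrm{Sat}(\mathcal C)$ is undecidable.*

*Proof.* By compactness and Ramsey's theorem, some model of $\mathrm{Th}(\mathcal C)$ has an indiscernible sequence $(\bar a_t\bar b_t)_{t\in\mathbb Q}$ on which the values $g(\bar a_s,\bar b_t)$, $s<t$, are distinct. We use three known results.

- This is a pre-coding configuration, and a theory with one is not monadically NIP ([9]; see [10, Definition 3.15 and the proof of Theorem 3.17]).
- For a hereditary class of relational structures, $\mathrm{Th}(\mathcal C)$ is monadically NIP iff it is NIP [10, Theorem 1.1].
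- A theory that is not NIP has a formula $\psi(x,y;\bar c)$ with the independence property in which $x$ and $y$ are single variables [19].

So every finite bipartite graph is defined by an instance of $\psi$ between two subsets of a member of $\mathcal C$. Naming these subsets and the parameters by set variables reduces finite satisfiability for bipartite graphs to $\mathrm{Sat}(\mathcal C)$. The former is undecidable by Trakhtenbrot's theorem. ∎

Assume for the rest of the section that $\mathcal C$ is tame. An array has *row kind* if its entries depend only on the row and different rows give different entries. *Column kind* is symmetric.

Let $(\bar a_t)_{t\in\mathbb Q}$ be indiscernible, and consider a definable function $g(\bar a_{t_1},\dots,\bar a_{t_m})$ on increasing index tuples. Changing one index $t_l$, while keeping the order, either always changes the value or never does. Position $l$ is *active* in the first case.

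**Lemma 6.** *The following hold in all models of $\mathrm{Th}(\mathcal C)$.*

*(a) For every definable tuple-valued function $G$ and every $n$, there is an $N$ such that each $N\times N$ array $G(\bar a_i,\bar b_j)$ has an $n\times n$ subarray on which every coordinate is constant, of row kind, or of column kind.*

*(b) On an indiscernible sequence, a definable element-valued function has at most one active position.*

*Proof.* By the canonical product Ramsey theorem [20], a large array has a large subarray that is constant, of row kind, of column kind, or injective. Tameness excludes the last case. Treating the coordinates in turn gives (a).

Two active positions, varied independently, would give arbitrarily large arrays with no repetition in any row or column. This contradicts (a) with $n=2$. ∎

So the value in (b) is either constant or an injective function of a single index.

### B. Removing Parameters

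A *definable matching* is a formula $\mu(x,y;\bar z)$ each of whose instances $\mu_{\bar z}$ is a partial bijection. The pairs in an instance are its *edges*. Our aim is one sparse relation, without parameters, that detects every large instance.

**Lemma 7.** *Let $\mu(x,y;\bar z)$ and $\nu(x,y;\bar d,e_1,\dots,e_k)$ be definable matchings, where $k\ge0$ and each $e_i$ is a pair of variables. Let $S_s(x,y;\bar d)$ say that some instance of $\mu$ has distinct edges $e_1,\dots,e_s$ such that*
$$\nu(x,y;\bar d,e_{l_1},\dots,e_{l_k})\quad\text{for all } l_1<\dots<l_k .$$
*For some $s$, the family of all instances of $S_s$ is sparse.*

*Proof.* Consider the two definable functions that send $(u,\bar z)$ to the partner of $u$ under $\mu_{\bar z}$ and under its inverse. Choose $N\ge2$ so that Lemma 6(a) holds for both with $n=2$. Put $s=9\max(k,N)$.

Suppose an instance of $S_s$ has a very large grid $(I_i),(J_j)$. For each cell, take the least witness $(x,y,\bar z,e_1,\dots,e_s)$ with $x\in I_i$ and $y\in J_j$. It is a definable function of $(I_i,\bar d)$ and $J_j$. Pass to an $N\times N$ subarray as in Lemma 6(a). There $x$ has row kind and $y$ has column kind.

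There are nine patterns of kinds for the two ends of an edge. So there is a set $E$ of $\max(k,N)$ indices $l$ whose edges $e_l$ share a pattern.

This pattern includes column kind. Otherwise $x$, $\bar d$ and $k$ edges indexed in $E$ would stay fixed along a row while $y$ changed, although $\nu$ is a matching. Symmetrically, it includes row kind. Thus each $e_l$ with $l\in E$ has one end $u_l(i)$ of row kind and one end $v_l(j)$ of column kind.

Fix $i=1$. Then $v_l(j)$ is the partner of $u_l(1)$ under the instance of $\mu$ chosen for cell $(1,j)$. The array $(l,j)\mapsto v_l(j)$ is injective in $j$ by its kind. It is injective in $l$ because distinct edges of a matching have distinct ends. This contradicts the choice of $N$. ∎

Write $S[\mu,\nu]$ for the sparse relation given by Lemma 7.

**Lemma 8.** *For every definable matching $\mu$ there are a sparse definable relation $H$ and a number $L$ with this property: whenever an instance of $\mu$ has $L$ edges in a product $I\times J$ of intervals, $H$ meets $I\times J$.*

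*Proof.* We first define $H$. Let $m=|\bar z|+1$, and let $\zeta(e_1,\dots,e_m)$ be the least $\bar z$ whose instance contains all of $e_1,\dots,e_m$. For $1\le l\le m$, let $\bar d$ stand for $l$ pairs, and put
$$\nu(x,y;\bar d,e_{l+1},\dots,e_m)=\mu\big(x,y;\zeta(\bar d,e_{l+1},\dots,e_m)\big),\qquad Y=S[\mu,\nu].$$
Choose a direction of the order for the variable $x$ and one for $y$. The words "first" and "after" refer to these directions. Define:

- $f(x;\bar d,q)$, the first $y$ after $q$ with $Y(x,y;\bar d)$;
- $\lambda(x,y;\bar d,(p,q))$, which says that $x$ is the first element after $p$ with $f(x;\bar d,q)=y$.

The formula $\lambda$ is a definable matching whose parameters are $l+1$ pairs. Apply Lemma 7 to $\mu$ and $\lambda$, treating all these pairs as edge arguments. The resulting relation $S[\mu,\lambda]$ has no parameters. Let $H$ be the union of these relations over all $l$ and all four choices of directions. It is sparse.

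Suppose that no $L$ works. Then some model of $\mathrm{Th}(\mathcal C)$ has intervals $I,J$ such that $H$ misses $I\times J$, while one instance of $\mu$ contains an indiscernible sequence of distinct edges $e_t=(x_t,y_t)\in I\times J$, $t\in\mathbb Q$. Choose the directions in which $(x_t)$ and $(y_t)$ increase.

By Lemma 6(b), some position $l$ is inactive for all $m-1$ coordinates of $\zeta$. Hence the instance of $\mu$ given by $\zeta(e_{t_1},\dots,e_{t_m})$ also contains $e_t$ whenever $t_l<t<t_{l+1}$, where $t_{m+1}=\infty$. Put $\bar d=(e_{t_1},\dots,e_{t_l})$. Using later edges as witnesses, we get
$$Y(x_t,y_t;\bar d)\quad\text{for all }t>t_l.$$

For $t_l<u<t$, the element $f(x_t;\bar d,y_u)$ therefore lies after $y_u$ and not after $y_t$. We claim that the position of $t$ is active for it. If not, then for fixed $\bar d$ it is an element $h_u$ depending only on $u$. The $h_u$ are distinct, since each lies after $y_u$ and not after any later $y_t$. Also $Y(x_t,h_u;\bar d)$ holds for all $t_l<u<t$. This gives arbitrarily large complete bipartite graphs in one instance of $Y$, contrary to sparsity.

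By Lemma 6(b), the element depends on $t$ alone. Call it $y'_t$. Let $x'$ be the first element after $x_u$ with $f(x';\bar d,y_u)=y'_t$. It exists and is not after $x_t$. Changing $t$ changes $y'_t$ and hence $x'$. So $x'=x'_t$ also depends on $t$ alone. Therefore
$$\lambda(x'_t,y'_t;e_{t_1},\dots,e_{t_l},e_u)\quad\text{for all } t_1<\dots<t_l<u<t .$$
Earlier edges now witness $H(x'_t,y'_t)$. But $x'_t\in I$ and $y'_t\in J$, a contradiction. ∎

### C. The Skeleton

**Lemma 9.** *For every definable element-valued function $g(x_1,\dots,x_n;\bar z)$ there are a sparse definable relation $H$ and a number $L$ with this property. If an instance of $g$ takes at least $L$ values in an interval $J$ on a product $I_1\times\dots\times I_n$ of intervals, then $H$ meets $I_a\times J$ for some $a$ with $|I_a|\ge2$.*

*Proof.* We use induction on $n$. For $n=0$, take $L=2$.

For $n>0$, consider the matching "$x$ is the least element of $I_1$ with $g(x,x_2,\dots,x_n;\bar z)=y$". Lemma 8 gives $H_0$ and $L_0\ge2$ for it. If some fixed $x_2,\dots,x_n$ yield $L_0$ values in $J$, then $H_0$ meets $I_1\times J$, and $|I_1|\ge2$.

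Otherwise, for $1\le j<L_0$, let $g_j(x_2,\dots,x_n;\bar z,I_1,J)$ be the $j$-th smallest value in $J$ obtained as $x_1$ ranges over $I_1$. Every value of $g$ in $J$ is a value of some $g_j$. Let $H_j$ and $L_j$ be given by induction. The union of all the relations, including $H_0$, and the sum of the $L_j$ have the required property. ∎

**Proposition 10.** *There is a sparse definable graph $H$, containing the successor relation of $<$, with this property. For every $k$ there is a $w$ such that any set $X$ whose outgoing $H$-edges can be covered by $k$ vertices has index at most $w$.*

We call $H$ a *skeleton* of $\mathcal C$.

*Proof.* For $r$-tuples $\bar x,\bar x'$, let $\delta(\bar x,\bar x';J_1,\dots,J_r)$ be the least $\bar y\in J_1\times\dots\times J_r$ such that $\bar x\bar y$ and $\bar x'\bar y$ have different atomic types. If there is none, use the left endpoints. Apply Lemma 9 to each coordinate of $\delta$. Take the union of the resulting relations and the successor relation, symmetrize it, and remove loops. This is $H$.

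Given $X$ and the cover, partition the structure into the $k$ cover vertices and at most $k+1$ intervals between them. Since $H$ contains the successor relation, each part lies inside or outside $X$. No edge joins a non-singleton part inside $X$ to a non-singleton part outside.

Let the arguments $\bar x,\bar x'$ range over a product of parts inside $X$, and let $J_1,\dots,J_r$ be parts outside. By Lemma 9, each coordinate of $\delta$ takes boundedly many values. The number of choices of parts is bounded in terms of $k$. So the set $Y_0$ of all these values has size bounded in terms of $k$.

Two $r$-tuples from $X$ with different atomic types over the complement already have different atomic types over $Y_0$. This bounds the index. ∎

## IV. Undecidability with Unbounded Width

### A. Counting with Paths

An *$m$-bundle* is a finite set partitioned into *layers* $U_1,\dots,U_m$, together with a directed graph $F$. The graph consists of $m$ disjoint paths that cover the set. Each path runs from $U_1$ to $U_m$, and each arc joins equal or consecutive layers. Paths may be arbitrarily long and may move backward.

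We present a bundle by its universe, the graph $F$, and the relations "same layer" and "next layer".

**Lemma 11.** *If some guessable family contains an $m$-bundle for every $m\ge2$, then $\mathrm{Sat}(\mathcal C)$ is undecidable.*

*Proof.* Consider programs with one register, initially $1$, that multiply by $2$ or $3$, or divide by $2$ or $3$ when possible and branch on success. Their halting problem is undecidable [21]. Each step writes the register as $pu+\rho$ with $0\le\rho<p\le3$, and replaces it by $\alpha u+\beta$. Here $p$ depends on the instruction, while $\alpha$, $\beta$ and the next instruction also depend on $\rho$.

Build a finite automaton over the letters $\mathsf{inc}_c,\mathsf{dec}_c,\mathsf{zero}_c$, for $c=1,2$. It first reads $\mathsf{inc}_1$. For each step it guesses $\rho$ and reads a word in
$$\mathsf{dec}_1^{\rho}\,(\mathsf{dec}_1^{p}\,\mathsf{inc}_2)^*\,\mathsf{zero}_1\,(\mathsf{dec}_2\,\mathsf{inc}_1^{\alpha})^*\,\mathsf{inc}_1^{\beta}\,\mathsf{zero}_2 .$$
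At the halting instruction it reads a word in $\mathsf{dec}_1^*\,\mathsf{zero}_1$ and accepts.

A *$c$-block* is a maximal factor without $\mathsf{zero}_c$. A word is *balanced* if every $c$-block has equally many letters $\mathsf{inc}_c$ and $\mathsf{dec}_c$, for both $c$. Balance forces the correct remainders and iteration counts. So the program halts iff the automaton accepts a balanced word. In every $c$-block of an accepted word, the letters $\mathsf{inc}_c$ precede the letters $\mathsf{dec}_c$.

Write a sentence stating the following about the guessed relations.

1. "Same layer" is an equivalence relation, and "next layer" induces a partial injection on its classes. Some layer has no predecessor.
2. Each layer is labeled with a transition, and consecutive transitions fit. Layers without a predecessor start in the initial state. Layers without a successor end in an accepting state.
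3. $F$ is a partial injection whose arcs join equal or consecutive layers.
4. For each $c$ there is a set $P_c$ that avoids the layers labeled $\mathsf{zero}_c$. The graph $F$ restricted to $P_c$ has exactly one source in each layer labeled $\mathsf{inc}_c$, exactly one sink in each layer labeled $\mathsf{dec}_c$, and no other sources or sinks.

Take any finite model. Following successors from a layer without a predecessor spells an accepted word. The elements of $P_c$ in the layers of one $c$-block are closed under arcs within $P_c$, in both directions. A partial injection on a finite set has as many sources as sinks. So the word is balanced.

Conversely, label an $m$-bundle with an accepting run on a balanced word of length $m$. Within each $c$-block, pair each increment, at position $i$, with a decrement, at position $j>i$. Give each pair its own path. Put into $P_c$ the segment ending at that path's first visit to $U_j$ and starting at its last preceding visit to $U_i$. This segment stays in layers $i,\dots,j$. All four requirements hold. ∎

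### B. Finding Bundles

**Proposition 12.** *If $\mathcal C$ is hereditary and $\mathrm{Sat}(\mathcal C)$ is decidable, then $\mathcal C$ is tame and its skeleton $H$ has bounded tree-width.*

*Proof.* Tameness follows from Lemma 5. Suppose $H$ has unbounded tree-width.

A vertex set $W$ is *well-linked* if any two disjoint subsets of equal size $k$ are joined by $k$ vertex-disjoint paths. Graphs of large tree-width have large well-linked sets [22]. Choose $A_n\in\mathcal C$ with well-linked sets $W_n$ of size at least $n$. Some model $(M,W)$ of the common theory of the structures $(A_n,W_n)$ has an increasing indiscernible sequence $(y^1_t)_{t\in\mathbb Q}$ in $W$. Every first-order sentence true in $(M,W)$ holds in some $(A_n,W_n)$.

*Strands and hubs.* We build strictly monotone sequences $(y^b_t)_{t\in\mathbb Q}$, $b=1,\dots,B$, called *strands*, and a finite set $Z$ of *hubs*. For $s<t$, the *cell* $I^b(s,t)$ is the interval from $y^b_s$, included, to $y^b_t$, excluded. Put $K(s,t)=\bigcup_b I^b(s,t)$. We maintain four invariants.

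1. The strands are jointly indiscernible over $Z$.
2. Their convex hulls are pairwise disjoint.
3. Each strand $b>1$ has a *parent* $b'<b$ such that an edge joins $I^b(s,t)$ and $I^{b'}(s,t)$ for all $s<t$.
4. Each hub is assigned a strand, and has a neighbor in every cell of that strand.

Start with the first strand and no hubs. Suppose that, for $s'<s<t<t'$, some edge $(x,y)$ satisfies
$$x\in K(s,t),\qquad y\notin K(s',t')\cup Z. \tag{$*$}$$
By indiscernibility this does not depend on the four indices. Take the least such edge. Then $x\in I^b(s,t)$ for a fixed $b$. Cells over disjoint index intervals are disjoint, so $x$ has an active position among those of $s$ and $t$. By Lemma 6(b), it has no other. There are three cases for $y$.

- *Its active position is that of $s'$ or $t'$.* Varying the active indices of $x$ and $y$ independently gives arbitrarily large complete bipartite graphs. This is impossible.
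- *It is constant.* Add it to $Z$ and assign it to strand $b$.
- *Its active position is that of $s$ or $t$.* Its values form a new strand, with parent $b$.

Invariant 1 is preserved: order automorphisms of $\mathbb Q$ act elementarily on the old strands, fix constant values, and permute the new values according to their indices.

In the last case, $y$ does not depend on $s'$ or $t'$. So $(*)$ places all its values outside the old hulls. By indiscernibility they all lie on the same side of each old hull, which gives invariant 2. For invariant 3, use the edge chosen for two indices strictly between $s$ and $t$.

A strand with $n$ children, or with $n$ hubs, yields a grid of order $n$. So each strand has boundedly many of each.

*Case 1: the construction never stops.* Then the tree of strands is infinite and finitely branching, so it has an infinite branch. Take $m$ consecutive strands on it and the cells $I^b(j,j+1)$, for $1\le j\le m$. For each $j$, choose edges joining the cells of consecutive strands, directed along the branch. Such a finite configuration also occurs in some $A_n$.

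Use the least elements of the cells as the universe of a bundle. Let the layers be the strands, and let $F$ connect two cells when a chosen edge does. The cells, and their unions along each strand, are families of disjoint intervals. The chosen edges are guessable by Lemma 4. "Next layer" is defined from $F$. Thus we have guessable $m$-bundles for all $m$.

*Case 2: the construction stops.* Now $B$ and $Z$ are fixed. Put $K_i=K(i,i+1)$. Since no edge satisfies $(*)$, every neighbor of $K_i$ lies in
$$K_{i-1}\cup K_i\cup K_{i+1}\cup Z.$$
Each $K_i$ contains infinitely many elements of $W$.

Fix $m$. Transfer to some $(A_n,W_n)$ the cells of $K_i$ for $|i|\le m$, the hubs, the neighborhood property for $|i|<m$, and the edges of invariant 3. Require also $2m+|Z|$ elements of $W_n$ in each of $K_0$ and $K_{m-1}$.

Well-linkedness gives $2m$ disjoint paths from $K_0$ to $K_{m-1}$ that avoid $Z$. Stop each at its first visit to $K_{m-1}\cup K_{1-m}$, and start it at its last preceding visit to $K_0$. At least $m$ of them end on the same side. These form an $m$-bundle, whose layers are their intersections with the sets $K_i$.

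The paths are guessable by Lemma 4. So is a choice of one edge from each cell to the corresponding cell of its parent strand. Two elements are in the same layer iff their cells are linked by at most $B$ chosen edges. "Next layer" is read from consecutive cells of the first strand, in the appropriate direction. Since $B$ is independent of $m$, the bundles are guessable.

In both cases Lemma 11 contradicts decidability. ∎

*Proof of Theorem 1.* We may replace $\mathcal C$ by its hereditary closure. If $\mathrm{Sat}(\mathcal C)$ is decidable, the skeleton has tree decompositions with bags of bounded size.

Attach each element as a leaf to a node whose bag contains it, and make the tree binary by duplicating bags. The edges leaving the set of elements below a node are covered by that node's bag. By Proposition 10, all these sets have bounded index. So $\mathcal C$ has bounded width. ∎

## V. Expressiveness with Bounded Width

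### A. Composing Types

Fix $w$. If $X\subseteq A$ has index at most $w$, then the $r$-tuples outside $X$ have boundedly many atomic types over $X$. So $X$ has a *sample*: a tuple of at most $\ell=\ell(w)$ elements outside $X$ from which representatives of all these types can be formed. Choose the shortest sample, and among these the least.

The *local type* of a tuple from $X$, of length at most $r$, is its atomic type over the sample. It determines the tuple's atomic type over $A\setminus X$. Let $A_X$ be the structure with universe $X$ and one relation for each local type. Its signature is finite and depends only on $\Gamma$ and $w$.

**Lemma 13.** *Let $X$ be the disjoint union of $X_1,\dots,X_m$, where all these sets have samples. The local type of a tuple in $X$ is a function of the local types of its subtuples in the $X_i$. From the finite table of this function and the rank-$q$ MSO types of the $A_{X_i}$, one can compute the rank-$q$ MSO type of $A_X$.*

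*Proof.* Replace the subtuples one at a time by others of the same local type. When the subtuple in $X_i$ is replaced, the other subtuples and the sample of $X$ lie outside $X_i$. So the local type in $X$ is unchanged.

The table thus defines $A_X$ by a quantifier-free interpretation in the disjoint union of the $A_{X_i}$, with the summands marked. Both operations act computably on MSO types, by the Feferman–Vaught theorem [23]. ∎

Let $\mathcal E_w$ be the class of ordered $\Gamma$-structures obtained from one-point structures by repeatedly applying arbitrary tables with $m=2$, and then reading off the $\Gamma$-relations. It contains every ordered structure of width at most $w$. The problem $\mathrm{MSat}(\mathcal E_w)$ is decidable: close the finitely many one-point types of the required rank under the finitely many tables.

### B. Guessing a Decomposition

A *guidance system with $c$ colors* in a graph is a family of rooted subtrees, colored so that trees of the same color are disjoint. It *captures* a set if some vertex $u$ has the property that every element of the set is the root of a tree containing $u$. A captured set has at most $c$ elements.

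**Lemma 14.** *Let $G$ range over a guessable family of graphs of tree-width at most $k$ that contain the successor relation. For guidance systems in $G$ with boundedly many colors, the relations "$v$ is the root of the tree of color $i$ containing $u$" are guessable.*

*Proof.* Deleting at most $k+1$ vertices leaves at most $k+2$ intervals, each connected in $G$. So a first-order formula can say whether those vertices separate $x$ from $y$.

Fix a color $i$ and a tree decomposition of width at most $k$. For each tree of color $i$, the nodes whose bags meet it form a subtree of the decomposition. Each node lies in at most $k+1$ such subtrees. Processing them by their highest nodes, assign $k+1$ *shades* so that intersecting subtrees have different shades. Give each vertex the shade of its tree.

Two vertices of the same shade lie in the same tree iff no set of at most $k+1$ vertices avoiding that shade separates them. One direction holds because each tree is connected. For the other, take the edge of the decomposition that leaves the first subtree toward the second. The intersection of its two bags separates the vertices and avoids their shade.

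Marking the shades and the roots completes the definition. ∎

In particular, the graph obtained by turning a family of captured sets into cliques is guessable. Store at each vertex the pairs of colors whose roots are to be joined.

In a rooted tree decomposition, the *adhesion* of a node is the intersection of its bag with its parent's bag, and is empty at the root. The rest of the bag is the *margin*. The *component* is the union of the margins of the node and its descendants. The *marginal graph* is the graph on the margin, with an added edge for each pair that lies in the adhesion of a child.

We use two results of Bojańczyk and Pilipczuk [14]. For every $k$ there is a $c$ such that:

- **(BP1)** Every connected graph of tree-width at most $k$ has a tree decomposition whose marginal graphs have path-width at most $c$ and whose adhesions are captured by one guidance system with $c$ colors. Its margins are nonempty, its components are connected, and each adhesion vertex has a neighbor in the corresponding component.
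- **(BP2)** Every graph of path-width at most $k$ has a tree decomposition whose bags are captured by one guidance system with $c$ colors.

**Lemma 15.** *Suppose the skeleton $H$ of a tame class has bounded tree-width. Then every member carries a rooted tree on its elements such that the descendant relation is guessable, the number of children is bounded, and each set $D_v$ of descendants of $v$, including $v$, has bounded index.*

*Proof.* Apply (BP1) to $H$. Let $G$ be $H$ with every adhesion turned into a clique. It is guessable by Lemma 14, and it induces the marginal graph on each margin.

Apply (BP2) to each marginal graph. Obtain $G^*$ from $G$ by turning the resulting bags into cliques and joining each margin completely to the adhesion of its node.

Add that adhesion to each of these bags. The adhesion of any child is then contained in one bag, since its part in the margin is a clique of the marginal graph. Gluing there gives a tree decomposition of $G^*$ whose bags are cliques of bounded size. So $G^*$ is chordal, and both $G$ and $G^*$ have bounded tree-width.

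We show that $G^*$ is guessable. The margins are disjoint, so the guidance systems from (BP2) together form one in $G$. Lemma 14 handles the new cliques.

For a vertex $a$, let $S_a$ consist of $a$ and the margins of all nodes whose adhesion contains $a$. Each such margin is connected in $G$ and contains a $G$-neighbor of $a$. To see this, take the paths through the component provided by (BP1), and shortcut their visits to children using the adhesion cliques. Hence $S_a$ is connected in $G$.

If $S_a$ meets $S_{a'}$ for $a'\ne a$, then $a$ and $a'$ are adjacent in $G^*$. A proper coloring of $G^*$ therefore makes spanning trees of the sets $S_a$, rooted at $a$, into a guidance system with boundedly many colors. Lemma 14 gives the remaining edges.

Moreover, $G^*$ is sparse. A grid of order $2n$ contains $n$ row intervals disjoint from $n$ column intervals. Intervals are connected, so this gives a $K_{n,n}$ minor.

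Choose a perfect elimination order of $G^*$, and let $N^+(v)$ be the set of later neighbors of $v$. This set has bounded size, and the relation $u\in N^+(v)$ is guessable by Lemma 4. Let the parent of $v$ be the earliest vertex of $N^+(v)$.

In this elimination tree, $D_v$ is the connected component of $v$ in $G^*-N^+(v)$. It is therefore first-order definable from the guessed relations, as in Lemma 14. The sets $D_u$ for the children $u$ of $v$ are components left after deleting $N^+(v)\cup\{v\}$, so there are boundedly many. Finally, $N^+(v)$ covers the $H$-edges leaving $D_v$, and Proposition 10 bounds its index. ∎

*Proof of Theorem 2.* For some $w$, the class $\mathcal C$ is contained in the hereditary closure of $\mathcal E_w$. This closure has a decidable $\mathrm{Sat}$ problem. So Proposition 12 and Lemma 15 apply to it. Fix a sample length $\ell$ large enough for the index bound of Lemma 15.

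Given an MSO sentence $\psi$ of rank $q$, existentially guess the descendant relation and a rank-$q$ type at each element. Check in first-order logic that:

1. the relation describes a rooted tree with the permitted number of children;
2. all sets $D_v$ and $\{v\}$ have samples of length at most $\ell$;
3. the type at $v$ is the one computed by Lemma 13 from $A_{\{v\}}$ and the types at its children, listed in the order $<$;
4. the type at the root implies $\psi$.

The samples and the entries of the table in item 3 are first-order definable from $v$. Lemma 15 provides a guess satisfying items 1–3. By induction on the tree, every such guess labels $v$ with the true type of $A_{D_v}$. The resulting sentence is therefore equivalent to $\psi$ on $\mathcal C$, and it is computable from $\psi$. ∎

*Proof of Corollary 3.* $\mathrm{Sat}(\mathcal C)$ is a special case of $\mathrm{MSat}(\mathcal C)$. If it is decidable, then $\mathcal C$ has bounded width by Theorem 1, and Theorem 2 reduces $\mathrm{MSat}(\mathcal C)$ to it.

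If $\mathcal C$ is axiomatized by $\chi$ and has width at most $w$, then $\psi$ has a model in $\mathcal C$ iff $\psi\wedge\chi$ has one in $\mathcal E_w$. The latter is decidable. ∎

## VI. Necessity of the Order

**Proposition 16.** *There is a class $\mathcal D$ of finite graphs, with no order in the signature, that has unbounded width and for which $\mathrm{Sat}(\mathcal D)$ is decidable.*

*Proof.* Take any cubic multigraph with $n$ vertices, and replace each edge by a path with at least $n$ inner vertices. Let $\mathcal D$ consist of all graphs obtained this way. It has bounded degree and unbounded tree-width, hence unbounded clique-width [24]. Membership in $\mathcal D$ is decidable, so it suffices to compute a bound on the smallest model of a satisfiable sentence $\varphi$.

View the set variables as a coloring. By Hanf locality [25], we can compute $\rho$ and $\theta$ such that the truth of $\varphi$ depends only on the number of radius-$\rho$ balls of each isomorphism type, capped at $\theta$.

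Call two words over the colors equivalent if they have the same prefix and suffix of length $2\rho+1$, and the same capped number of occurrences of each factor of that length. This is a computable congruence of finite index. Let $n_0$ exceed both its index and $4\rho+2$. By pumping, a word of length at least $n_0$ has arbitrarily long equivalent words, and also one of length between $n_0$ and $2n_0$.

If a model has $n<n_0$ branch vertices, shorten its paths to at most $2n_0$ inner vertices by such replacements. This gives a model of bounded size.

Otherwise all paths have at least $n_0$ inner vertices. The *kind* of a branch vertex consists of its color and the classes of the three words read away from it. The numbers of vertices of each kind, capped at $2\theta$, determine the capped ball counts.

A vector of such numbers is realized by a multigraph iff path ends can be paired. This means that each class occurs as often as its reversal, and self-reversed classes occur an even number of times. These are Presburger conditions. For each of the finitely many capped vectors we can therefore compute a realization, if one exists. Filling its edges with sufficiently long words of the prescribed classes gives a member of $\mathcal D$. The largest of these members bounds the size of a model. ∎

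## VII. Conclusion and Future Work

Under Conditions 1 and 2, alternating set-bounded quantifiers are decidable precisely when MSO is decidable on the finite substructures of the element theory. Every decidable case has bounded width. Beyond bounded width, a decision procedure must therefore restrict the formulas, as those of [1] and [2] do.

The translation in Theorem 2 depends on a bound for the width, and we make no claim about its efficiency. Our results also do not classify restricted quantifier patterns over relation variables, which occur in the benchmarks of [1]. Finally, we do not show that the class in Proposition 16 can be replaced by a finitely axiomatized one. Whether Theorem 1 holds without an order for theories with finitely many universal axioms is left open here.
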